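\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage{hyperref}
\setlist{leftmargin=7mm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sat}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rn}{{\mathcal{R}_\downarrow}}
\newcommand{\En}{{E_\downarrow}}
\newcommand{\Enpm}{{E_\downarrow^{\pm}}}
\newcommand{\Ea}{{E_{\mathcal{A}}}}
\newcommand{\vars}[1]{\mathit{vars}(#1)}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\val}[1]{\llbracket #1 \rrbracket}
\newcommand{\Gen}{\texttt{generate\_rw\_th}}
\newcommand{\amin}{\mathsf{a}_{\mathrm{min}}}

\title{A short correctness proof for the generation of rewrite theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

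\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Verifiers for security protocols often handle equations through the
\emph{Finite Variant Property (FVP)}. Cheval and Fontaine gave a procedure
that establishes it without a convergent presentation of the theory. Their
main theorem concerns a non-trivial theory over a base theory with finite
equivalence classes and a suitable ground-total reduction order. It states
that a terminating run, whose output rules have no extra variables on the
right, yields a rewrite theory that mimics the input. The original proof is a
long analysis of transformations of rewrite traces. We give a short
self-contained proof under the same hypotheses: ground terms are evaluated
bottom-up, always choosing the least result, and one minimal counterexample
argument shows that this evaluation respects the equations. We also show that
the hypothesis of finite equivalence classes cannot be dropped.
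\end{abstract}

\section{Introduction}
\label{sec:intro}

In the symbolic analysis of cryptographic protocols, messages are terms and
the behaviour of the primitives is described by a set $E$ of equations, such
as $\mathsf{dec}(\mathsf{enc}(x,y),y)=x$. A verifier then has to unify terms
modulo $E$. The finite variant property of Comon-Lundh and
Delaune~\cite{CD05} reduces this task to unification modulo a smaller base
theory $\En$, typically associativity and commutativity. For an empty base
theory, Blanchet, Abadi and Fournet~\cite{BAF08} gave procedures that compile
convergent or linear equations into rewrite rules for each function symbol.

Cheval and Fontaine~\cite{CF25} extended these procedures to rewriting modulo
$\En$ and removed the need for convergence or linearity. Their procedure
saturates a set of rules under overlaps, simplifying rules along the way.
Their main theorem says that, under hypotheses recalled below, the output
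\emph{mimics} $E$. In essence, whenever $t_1,\ldots,t_n$ are least in their
$E$-classes, one rule applied at the root takes $f(t_1,\ldots,t_n)$ to the
least term of its class. They derive the FVP from this property. Their proof,
the only one we know of, repeatedly transforms an equational derivation until
it has no peak and its steps are sorted by position.

The two ingredients of the procedure have classical counterparts. Overlaps
between left-hand sides are those of completion~\cite{KB70}, in its
ordered~\cite{BDP89} and equational~\cite{JK86} forms. Overlaps into
right-hand sides are those of forward closure. Bouchard, Gero, Lynch and
Narendran~\cite{BGLN13} showed that a convergent system has the FVP exactly
when its forward closure is finite, and that it is forward-closed exactly when
innermost redexes normalise in one step. Convergence is an assumption in that
work, whereas here it is not available.

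Our method is that of Bachmair and Ganzinger~\cite{BG94}: build a candidate
model from the saturated set and refute a least false ground instance.
Janota, Rawson and Schulz~\cite{JRS26} give a recent account of such models
for unit equations, where terms are rewritten to a fixpoint. What shortens the
present proof is the choice of the candidate. We take the non-deterministic
evaluation of~\cite{BAF08,CF25}, which applies exactly one rule at each
symbol, and make it choose the least result. The one-step property is then
built in, and it only remains to show that the candidate is a model.

\subsubsection*{Our contributions}
The procedure, the framework and the statement of Theorem~\ref{th:main} are
due to Cheval and Fontaine. We contribute:
\begin{itemize}
\item a short proof of that theorem, which uses no result of~\cite{CF25} and
no theorem on completion. The hypotheses are unchanged: $E$ is non-trivial,
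$\En$ has finite classes, an $\En$-strong order orients the normalising rules,
the run terminates, and the output rules have no extra variables on the right;
\item an extension of the proof to two optional normalisation rules
of~\cite{CF25}, one of which requires a least ground term to be a constant;
\item a terminating run whose output does not mimic $E$, although all the
hypotheses hold except the finiteness of the classes. Whether this hypothesis
could be removed was left open in~\cite{CF25}.
\end{itemize}

\subsubsection*{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:theory} fix the definitions.
Section~\ref{sec:generation} contains the procedure, the theorem and its
complete proof. Section~\ref{sec:opt} treats the optional rules and
Section~\ref{sec:discussion} the counterexample. These two complements are
proved in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Terms}

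Terms are built from a finite signature $\F$, infinitely many variables and
infinitely many \emph{names} (free constants). A term is \emph{ground} if it
has no variable, and a substitution is ground if it sends every variable to a
ground term. The notations $\vars{t}$, $t|_p$, $t[s]_p$ and $C[s]$ for
variables, subterms, replacement and contexts are the usual ones.

\subsection{Equational theories}

An equational theory $E$ is a set of equations between terms without names,
and $=_E$ is the least congruence containing their instances. It is preserved
when names are replaced by variables. Two $E$-equal ground terms are linked by
a chain of ground terms, each step of which replaces an instance of one side
of an equation by the same instance of the other side: take any chain and
apply a ground substitution. The theory is \emph{trivial} if it identifies all
terms. This happens as soon as $x=_E t$ for a variable $x\notin\vars{t}$.

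We fix a base theory $\En$ and write $s\sim t$ for $s=_\En t$. The
\emph{strict} equality $s\approx t$ means that $s=f(s_1,\ldots,s_n)$ and
$t=f(t_1,\ldots,t_n)$, with $f\in\F$ and $s_i\sim t_i$ for all $i$.

The procedure calls an algorithm returning a finite complete set
$\mathrm{mgu}(s,t)$ of most general $\En$-unifiers. As usual, these act only
on the variables of $s$ and $t$, and any other variables they introduce are
fresh. Thus, if $\sigma$ is ground and $s\sigma\sim t\sigma$, there are
$\alpha\in\mathrm{mgu}(s,t)$ and a ground $\tau$ with
$x\alpha\tau\sim x\sigma$ for all variables $x$ of the rules under
consideration.

\subsection{Rewriting}

A rule $\ell\to r$ is any ordered pair of terms without names. We write
$C[\ell\sigma]\to_\R C[r\sigma]$ when $(\ell\to r)\in\R$, and $\R^=$ for $\R$
read as a set of equations. For a set $X$ of rules or equations, $X^\pm$ is
the set of rules obtained by orienting each member in both directions. A term
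$t$ is \emph{$\R/\En$-irreducible} if there are no $t',t''$ with
$t\sim t'\to_\R t''$.

\subsection{Ordering terms}

An \emph{$\En$-strong reduction order} is a well-founded strict order $>$ on
terms, closed under contexts and substitutions, such that:
\begin{itemize}
\item $s'\sim s>t\sim t'$ implies $s'>t'$;
\item any two ground terms satisfy $s>t$, $s\sim t$ or $t>s$;
\item comparisons are invariant under order-preserving renamings of names.
\end{itemize}
It is \emph{compatible} with $\R$ if $\ell>r$ for all $(\ell\to r)\in\R$. We
write $s\geq t$ when $s>t$ or $s\sim t$. Every non-empty set of ground terms
has a least element, unique up to $\sim$. A ground term is \emph{$E$-minimal}
if it is least among the ground terms $E$-equal to it.

\begin{lemma}
\label{lem:subterm}
Assume that all $\sim$-classes are finite and that $>$ is an $\En$-strong
reduction order. Then a ground term is greater than each of its strict
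subterms.
\end{lemma}

\begin{proof}
Let $C[s]$ be ground, with $C$ non-empty. The terms $s,C[s],C[C[s]],\ldots$
are distinct. They would form an infinite descending chain if $s>C[s]$, and
lie in a single class if $s\sim C[s]$. Hence $C[s]>s$.
\end{proof}

\section{Rewrite theory}
\label{sec:theory}

We recall three definitions from~\cite{CF25}. Only the case $\Ea=\En$ occurs
in the main theorem.

\begin{definition}
A tuple $T=(>,\R,\Rn,\En,\Ea)$, with $\R$ and $\Rn$ finite sets of rules, is a
\emph{rewrite theory} if:
\begin{enumerate}[label=\textbf{S\arabic*}]
\item\label{S1} $\En\subseteq\Ea$;
\item\label{S2} $>$ is an $\En$-strong reduction order compatible with $\Rn$;
\item\label{S3} $\R$ contains the \emph{identity rule}
$f(x_1,\ldots,x_n)\to f(x_1,\ldots,x_n)$ of each $f\in\F$, and
$\vars{r}\subseteq\vars{\ell}$ for each $(\ell\to r)\in\R$.
\end{enumerate}
\end{definition}

\begin{definition}
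\label{def:nf}
Let $E\supseteq\Ea$. A set of terms $\M$ is \emph{in normal form} if there is
an injective substitution $\theta$ from $\vars{\M}$ to names such that
$t\theta$ is $E$-minimal for all $t\in\M$. The names used by $\theta$ must be
greater than those of $\M$ and different from the least name.
\end{definition}

\begin{definition}
The rewrite theory $T$ \emph{mimics} $E$ if:
\begin{enumerate}[label=\textbf{M\arabic*}]
\item\label{M1} $\Ea\subseteq E$, and rewriting by $\Rn$ modulo $\En$
preserves $E$-classes;
\item\label{M2} the two sides of any rule $f(s_1,\ldots,s_n)\to s$ of $\R$ are
$E$-equal;
\item\label{M3} whenever $f(t_1,\ldots,t_n)=_E t$ and $\{t_1,\ldots,t_n,t\}$
is in normal form, some rule $f(s_1,\ldots,s_n)\to s$ of $\R$ and some
$\sigma$ satisfy $s\sigma=_\Ea t$ and $s_i\sigma=_\Ea t_i$ for all $i$.
\end{enumerate}
\end{definition}

\section{Generating rewrite theories}
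\label{sec:generation}

\subsection{Overlapping rewrite rules}

\begin{definition}
Let $\ell_1\to r_1$ and $\ell_2\to r_2$ be rules, renamed apart. The
\emph{overlaps} of the first with the second are the rules
\[
\ell_1\alpha\to(r_1[r_2]_p)\alpha,
\]
where $p$ is a non-variable position of $r_1$ and
$\alpha\in\mathrm{mgu}(r_1|_p,\ell_2)$.
\end{definition}

\subsection{The procedure}

Given a set of rules $\Rn$, a \emph{normalisation step} acts on one rule
$\ell\to r$ of the current set in one of the following ways.
\begin{itemize}
\item \textsc{NormR}: if $r\sim\circ\to_\Rn r'$, replace it by $\ell\to r'$.
\item \textsc{NormL}: if $\ell=f(\ell_1,\ldots,\ell_n)$ and
$\ell_i\sim\circ\to_\Rn s$, replace it by $\ell'\to r$ and $r\to\ell'$, where
$\ell'=\ell[s]_i$.
\item \textsc{Eq}: if $\ell\sim r$, delete it.
\item \textsc{Sub}: delete it if $\ell\approx C[\ell'\alpha]$ and
$r\sim C[r'\alpha]$ for another rule $\ell'\to r'$ of the set, where $r'$ and
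the strict subterms of $\ell'$ are $\Rn/\En$-irreducible.
\end{itemize}
To \emph{normalise} a set is to apply these steps, in any order, until none
applies. The procedure $\Gen(E',\Rn,\En)$ of~\cite{CF25} is the following.
\begin{enumerate}
\item Set $\R:=\Rn\cup E'^{\pm}$ and normalise it.
\item Repeat the following round until a round leaves $\R$ unchanged. For all
$(\ell_1\to r_1)\in\R\cup\Enpm$ and $(\ell_2\to r_2)\in\R$, collect
  \begin{itemize}
  \item the rule $r_1\to\ell_1$, and
  \item both orientations of all overlaps of $\ell_1\to r_1$, and of
  $r_1\to\ell_1$, with $\ell_2\to r_2$.
  \end{itemize}
Add the collected rules to $\R$ and normalise.
\item Add the identity rules and return $\R$.
\end{enumerate}

\begin{theorem}[{\cite[Section~V]{CF25}}]
\label{th:main}
Let $\En$ and $E'$ be equational theories, all $\En$-classes being finite, and
let $>$ be an $\En$-strong reduction order compatible with a set of rules
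$\Rn$. Assume that $E=E'\cup\Rn^{=}\cup\En$ is not trivial. If
$\Gen(E',\Rn,\En)$ terminates with an output $\R$ in which every rule
$\ell\to r$ has $\vars{r}\subseteq\vars{\ell}$, then $T=(>,\R,\Rn,\En,\En)$ is
a rewrite theory and mimics $E$.
\end{theorem}

\subsubsection*{Comparison with the proof in~\cite{CF25}}
That proof simulates each normalisation step on rewrite traces, shows that
saturation survives normalisation, and treats six kinds of consecutive nested
steps as well as parallel ones. It then determines the shape of a minimal
trace, using two multiset measures. The proof below compares only pairs of
ground terms. Peaks, consecutive decreasing steps and interactions with $\En$
are handled by one argument (Step~2 of Lemma~\ref{lem:model}), and no
confluence or commutation property is established on the way.

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Assume the hypotheses of the theorem. From now on, $\R$ denotes the output.

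\subsubsection{$T$ is a rewrite theory}
Conditions \ref{S1}--\ref{S3} hold by the hypotheses and by the last line of
the procedure.

\subsubsection{The rules met during the run}
Let $\R_0,\ldots,\R_m$ be all the successive sets of rules before the identity
rules are added. Thus $\R_0=\Rn\cup E'^\pm$, and each transition is either a
single normalisation step or the addition of the rules collected in a round.
Put
\[
\Sat=\R_m,\qquad \U=\Enpm\cup\R_0\cup\cdots\cup\R_m .
\]
These sets have the following properties.
\begin{enumerate}[label=\textbf{U\arabic*}]
\item\label{U1} $\U$ contains $\Rn$, $E'^\pm$ and $\Enpm$.
\item\label{U2} $\U$ contains every rule of $\Sat^\pm\cup\Enpm$, and both
orientations of its overlaps with the rules of $\Sat$.
\item\label{U3} Every $(\ell\to r)\in\U$ satisfies $\ell=_E r$.
\end{enumerate}
Property \ref{U1} is immediate, and \ref{U2} holds because the last round
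starts from $\Sat$. Property \ref{U3} follows by induction along the run:
\textsc{NormL} and \textsc{NormR} replace a term by an $E$-equal one, and an
overlap satisfies
\[
\ell_1\alpha=_E r_1\alpha\sim(r_1[\ell_2]_p)\alpha=_E(r_1[r_2]_p)\alpha .
\]
Now \ref{M1} holds by the definition of $E$, and \ref{M2} by \ref{U3}. It
remains to prove \ref{M3}.

\subsubsection{Greedy evaluation}
For a ground term $t=f(t_1,\ldots,t_n)$, let $\Out(t)$ be the set of terms
$s\sigma$ such that $f(s_1,\ldots,s_n)\to s$ is in $\R$, $\sigma$ is ground,
and $s_i\sigma\sim t_i$ for all $i$. This set depends only on $f$ and on the
$\sim$-classes of the $t_i$. It contains $t$, thanks to the identity rule, and
its elements are $E$-equal to $t$ by \ref{M2}. We write $t\rhd t'$ when
$t'\in\Out(t)$ and $t>t'$. The rule involved is then not an identity rule, so
it belongs to $\Sat$.

\begin{definition}
The \emph{value} $\val{t}$ of a ground term is defined by structural
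recursion. For a name $a$, $\val{a}=a$. Otherwise, $\val{f(t_1,\ldots,t_n)}$
is a chosen least element of $\Out(f(\val{t_1},\ldots,\val{t_n}))$. We write
$s\equiv t$ when $\val{s}\sim\val{t}$.
\end{definition}

Note that we do not yet know that $s\sim t$ implies $s\equiv t$.

\begin{lemma}
\label{lem:value}
For all ground terms $t$, the following hold.
\begin{enumerate}[label=\textbf{V\arabic*}]
\item\label{V1} The relation $\equiv$ is a congruence on ground terms.
\item\label{V2} $\val{t}=_E t$ and $\val{t}\leq t$.
\item\label{V3} If $t=f(t_1,\ldots,t_n)$ and $\val{t_i}\sim t_i$ for all $i$,
then $\val{t}$ is a least element of $\Out(t)$.
\item\label{V4} If $\val{t}<t$, then $s\rhd\val{s}$ for some subterm $s$ of
$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Properties \ref{V1} and \ref{V3} hold because $\Out$ depends only on the root
symbol and the classes of the arguments. Property \ref{V2} follows by
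induction on $t$, since a least element of $\Out(w)$ is $E$-equal to $w$ and
at most $w$. For \ref{V4}, take an innermost subterm $s$ with $\val{s}<s$. It
is not a name, and by \ref{V2} it satisfies the hypothesis of \ref{V3}.
\end{proof}

\subsubsection{The evaluation respects all rules}
An \emph{ordered instance} of a rule $\ell\to r$ is a pair
$(\ell\sigma,r\sigma)$ with $\sigma$ ground and $\ell\sigma\geq r\sigma$.

\begin{lemma}
\label{lem:model}
Every ordered instance $(u,v)$ of a rule of $\U$ satisfies $u\equiv v$.
\end{lemma}

\begin{proof}
Call such an instance \emph{bad} if $u\not\equiv v$. Compare pairs
lexicographically: $(s,t)\prec(u,v)$ if $s<u$, or if $s\sim u$ and $t<v$.
This order is well founded. Suppose that a bad instance exists, and let
$(u,v)$ be a minimal one. All minimal bad instances have the same components
up to $\sim$, and any bad instance $(s,t)$ with $s\leq u$ and $t\leq v$ is
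among them. We use \ref{V1} and Lemma~\ref{lem:subterm} freely. For ground
terms $s$ and $t$, minimality gives:
\begin{enumerate}[label=(\Alph*)]
\item\label{A} if $s<u$, and $s\sim t$ or $s\to_\Rn t$, then $s\equiv t$;
\item\label{B} if $s\leq u$ and $s\approx t$, then $s\equiv t$.
\end{enumerate}
Indeed, in \ref{A}, one goes from $s$ to $t$ by applying, within contexts,
ordered instances of $\Enpm\cup\Rn$ whose first components are at most $s$.
None of these is bad. For \ref{B}, apply \ref{A} to the arguments of $s$.

\smallskip
\noindent\emph{Step 1: we may assume that $(u,v)$ is an instance of a rule of
$\Sat\cup\Enpm$.}

If $u\sim v$, some step of an $\En$-chain from $u$ to $v$ does not preserve
$\equiv$. It uses a bad instance $(s,t)$ of $\Enpm$ with $s\leq u$ and
$t\leq v$, and we take this instance instead.

Now let $u>v$. Choose the minimal bad instance $(u,v)=(\ell\sigma,r\sigma)$
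and its rule $(\ell\to r)\in\R_k$ so that $k$ is as large as possible. If
$k<m$, this rule is removed by a normalisation step from $\R_k$ to
$\R_{k+1}$. We rule out each kind of step.
\begin{itemize}
\item \textsc{Eq} does not apply, since $u>v$.
\item \textsc{NormR} yields $\ell\to r'$. Put $v'=r'\sigma$. Then $v'<v$, and
$v'\equiv v$ by \ref{A}. So $(u,v')$ is a smaller bad instance.
\item \textsc{NormL} yields $\ell'\to r$ and $r\to\ell'$. Put
$u'=\ell'\sigma$. Then $u'<u$, and $u'\equiv u$ by \ref{A} applied to the
rewritten argument. As $v<u$ too, one of $(u',v)$ and $(v,u')$ is a smaller
bad instance.
\item \textsc{Sub} gives $u\approx C[s]$ and $v\sim C[t]$, where $C$ is a
ground context and $s\to t$ is a ground instance of a rule of $\R_{k+1}$. From
$u>v$ and totality we get $s>t$. By \ref{B} and \ref{A}, $u\equiv C[s]$ and
$v\equiv C[t]$, so $(s,t)$ is bad. As $s\leq u$ and $t\leq v$, this
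contradicts the choice of $k$.
\end{itemize}
Hence $k=m$, as required.

From now on, $(u,v)=(\ell\sigma,r\sigma)$ with
$(\ell\to r)\in\Sat\cup\Enpm$. We note that
\begin{equation}
\label{eq:vars}
x\sigma<u\quad\text{for every variable $x$ of $\ell$ or $r$.}
\end{equation}
This is clear if $x$ is a strict subterm of $\ell$ or $r$. Otherwise, one side
is $x$, and the other side is $x$ or does not contain $x$. The first case is
excluded because $u\not\equiv v$, and the second by \ref{U3}, because $E$ is
not trivial. In particular, $\ell$ is not a variable.

\smallskip
\noindent\emph{Step 2: no subterm $s$ of $u$ or $v$ admits a step $s\rhd t$
with $(s,t)\prec(u,v)$.}

Suppose that one does. After renaming apart and extending $\sigma$, we have
$s\approx\ell'\sigma$ and $t=r'\sigma$ for some $(\ell'\to r')\in\Sat$. The
ordered instance $(\ell'\sigma,t)$ is smaller than $(u,v)$, so it is not bad.
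With \ref{B}, this gives $s\equiv t$.

Write $\{g,d\}=\{\ell,r\}$, where $s=(d\sigma)|_p$. We shall find a rule
$g'\to d'$, with both orientations in $\U$, and a ground $\tau$ such that
\begin{equation}
\label{eq:smaller}
g'\tau\equiv g\sigma,\quad g'\tau\leq g\sigma,\quad
d'\tau\equiv d\sigma,\quad d'\tau<d\sigma .
\end{equation}
Listing $g'\tau$ and $d'\tau$ with the larger first then gives a bad instance.
It is smaller than $(u,v)$, since one of the two terms has decreased and the
other has not increased. This is the desired contradiction.
\begin{itemize}
\item Suppose that $p$ is at or below a variable $x$ of $d$, so that
$s=(x\sigma)|_q$ for some $q$. Keep the rule $g\to d$, whose two orientations
are in $\U$ by \ref{U2}. Let $\tau$ agree with $\sigma$, except that
$x\tau=(x\sigma)[t]_q$. Then $x\tau\equiv x\sigma$ and $x\tau<x\sigma$, which
gives~\eqref{eq:smaller}.
\item Otherwise $p$ is a non-variable position of $d$, and
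$(d|_p)\sigma\sim\ell'\sigma$. Take $\alpha\in\mathrm{mgu}(d|_p,\ell')$ and a
ground $\tau$ with $x\alpha\tau\sim x\sigma$ on the variables of both rules.
Let $g'\to d'$ be the overlap $g\alpha\to(d[r']_p)\alpha$. Its two
orientations are in $\U$ by \ref{U2}. We have $g'\tau\sim g\sigma$. By
\eqref{eq:vars} and \ref{A}, $x\alpha\tau\equiv x\sigma$ for each variable $x$
of $g$, so $g'\tau\equiv g\sigma$. Finally,
\[
d'\tau\sim(d\sigma)[t]_p<d\sigma\leq u,
\]
so \ref{A} and $s\equiv t$ give $d'\tau\equiv(d\sigma)[t]_p\equiv d\sigma$.
\end{itemize}

\smallskip
\noindent\emph{Step 3: the evaluation provides such a step.}

As $\ell$ is not a variable, we can write $u=f(u_1,\ldots,u_n)$. A step
$s\rhd t$ from a subterm of some $u_i$ has $s<u$, and a step from a subterm of
$v$ has $s\leq u$ and $t<v$. Step~2 excludes both. By \ref{V2} and \ref{V4},
it follows that $\val{v}\sim v$ and that $\val{u_i}\sim u_i$ for all $i$.

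By \ref{V3}, $\val{u}$ is a least element of $\Out(u)$. If
$(\ell\to r)\in\Sat$, this set contains $v$. If $(\ell\to r)\in\Enpm$, it
contains $u$, and $u\sim v$. In both cases $\val{u}\leq v\sim\val{v}$, and the
inequality is strict because $u\not\equiv v$. Hence $u\rhd\val{u}$ and
$(u,\val{u})\prec(u,v)$, which contradicts Step~2.
\end{proof}

\subsubsection{$T$ mimics $E$}
By \ref{U1}, each ground instance of an equation of $E$ is, in one of its two
orientations, an ordered instance of a rule of $\U$. (For $\Rn$, this uses the
compatibility of $>$.) By Lemma~\ref{lem:model} and \ref{V1}, any two
$E$-equal ground terms are therefore related by $\equiv$.

Let $f(t_1,\ldots,t_n)=_E t$, with $\{t_1,\ldots,t_n,t\}$ in normal form. Take
$\theta$ as in Definition~\ref{def:nf} and put
$w=f(t_1\theta,\ldots,t_n\theta)$. The terms $t_i\theta$ and $t\theta$ are
$E$-minimal, so \ref{V2} gives $\val{t_i\theta}\sim t_i\theta$ and
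$\val{t\theta}\sim t\theta$. By \ref{V3}, and since $w=_E t\theta$,
\[
\val{w}\in\Out(w)\quad\text{and}\quad\val{w}\sim\val{t\theta}\sim t\theta .
\]
So there are a rule $f(s_1,\ldots,s_n)\to s$ in $\R$ and a substitution
$\sigma$ with $s\sigma\sim t\theta$ and $s_i\sigma\sim t_i\theta$ for all $i$.
The names $x\theta$ are distinct, and they occur neither in the rule nor in
$t_1,\ldots,t_n,t$. Replacing each name $x\theta$ by the variable $x$ in these
equalities gives \ref{M3}. This proves Theorem~\ref{th:main}.\hfill$\square$

\section{Optimisations}
\label{sec:opt}

Cheval and Fontaine propose two further normalisation steps on a rule
$\ell\to r$. The second one assumes that some constant $\amin\in\F$ is a least
ground term.
\begin{itemize}
\item \textsc{Ord}: delete the rule if $r>\ell$ or if $\ell$ is a strict
subterm of $r$.
\item \textsc{Var}: if $V=\vars{r}\setminus\vars{\ell}$ is not empty, replace
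the rule by $\ell\to r\rho$ and $r\to r\rho$, where $\rho$ maps $V$ to
$\amin$.
\end{itemize}
Normalisation enters our proof only in \ref{U3} and in Step~1, so each new
step costs one more case (proof in the appendix).

\begin{proposition}
\label{prop:opt}
Theorem~\ref{th:main} remains true if normalisation may use \textsc{Ord}. If a
constant $\amin\in\F$ is a least ground term, it may also use \textsc{Var}.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

\subsubsection{Terms below a given term}
To bound the positions in a trace, the appendix of the October 2024 version
of~\cite{CF25} asserts that only finitely many $\En$-classes lie below a given
ground term. This does not follow from well-foundedness. In a lexicographic
path order with $g$ above $f$, we have $g(a)>f^n(a)$ for every $n$. The proof
above needs no such bound, so it covers these orders too.

\subsubsection{Finite equivalence classes}
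We used the finiteness of the classes only through Lemma~\ref{lem:subterm}.
Nevertheless, it cannot be deleted from the theorem. Over the signature with
constants $a,c$ and unary symbols $g,h$, take $E'=\emptyset$ and
\[
\En=\{h(x)=x,\ h(c)=g(a)\},\quad \Rn=\{g(y)\to a\}.
\]
Here $c\sim g(a)$, although $c$ is not a side of any equation, and the
procedure misses the rule $c\to a$ (proof in the appendix).

\begin{proposition}
\label{prop:counter}
For this input, there are an order and a terminating run that satisfy all the
hypotheses of Theorem~\ref{th:main} except the finiteness of the
$\En$-classes, and whose output violates \ref{M3}.
\end{proposition}

\subsubsection{Limitations}
Like the original proof, ours says nothing about when the procedure
terminates. Proposition~\ref{prop:counter} concerns the procedure as stated.
It does not exclude correctness for particular base theories with infinite
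classes, or for a modified procedure.

\begin{thebibliography}{9}

\bibitem{CD05}
H.~Comon-Lundh and S.~Delaune, ``The finite variant property: How to get rid
of some algebraic properties,'' in \emph{Proc. RTA}, Springer, 2005.

\bibitem{BAF08}
B.~Blanchet, M.~Abadi, and C.~Fournet, ``Automated verification of selected
equivalences for security protocols,'' \emph{J. Log. Algebr. Program.},
vol.~75, no.~1, pp.~3--51, 2008.

\bibitem{CF25}
V.~Cheval and C.~Fontaine, ``Automatic verification of Finite Variant Property
beyond convergent equational theories,'' in \emph{Proc. IEEE CSF}, 2025.
Version with appendix: arXiv:2410.15289, October 2024.

\bibitem{KB70}
D.~E. Knuth and P.~B. Bendix, ``Simple word problems in universal algebras,''
in \emph{Computational Problems in Abstract Algebra}, Pergamon Press, 1970,
pp.~263--297.

\bibitem{BDP89}
L.~Bachmair, N.~Dershowitz, and D.~A. Plaisted, ``Completion without
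failure,'' in \emph{Resolution of Equations in Algebraic Structures}, vol.~2,
Academic Press, 1989, pp.~1--30.

\bibitem{JK86}
J.-P. Jouannaud and H.~Kirchner, ``Completion of a set of rules modulo a set
of equations,'' \emph{SIAM J. Comput.}, vol.~15, no.~4, pp.~1155--1194, 1986.

\bibitem{BGLN13}
C.~Bouchard, K.~A. Gero, C.~Lynch, and P.~Narendran, ``On forward closure and
the finite variant property,'' in \emph{Proc. FroCoS}, Springer, 2013.

\bibitem{BG94}
L.~Bachmair and H.~Ganzinger, ``Rewrite-based equational theorem proving with
selection and simplification,'' \emph{J. Log. Comput.}, vol.~4, no.~3,
pp.~217--247, 1994.

\bibitem{JRS26}
M.~Janota, M.~Rawson, and S.~Schulz, ``Case study: Saturations as explicit
models in equational theories,'' arXiv:2602.16324, 2026.

\end{thebibliography}

\appendix

\subsection{Proof of Section~\ref{sec:opt}}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
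Properties \ref{U1} and \ref{U2} are unaffected. So is \ref{U3}, since in
\textsc{Var} we have $r=_E\ell=\ell\rho=_E r\rho$. It remains to add two cases
to Step~1 of Lemma~\ref{lem:model}, where $u>v$.

A rule deleted by \textsc{Ord} has no ordered instance, by closure under
substitutions and Lemma~\ref{lem:subterm}. For \textsc{Var}, put
$v'=r\rho\sigma$. As $\amin$ is least, $v'\leq v$. So $(v,v')$ is an ordered
instance of $r\to r\rho$ smaller than $(u,v)$, and $v\equiv v'$. Then $(u,v')$
is a minimal bad instance of the rule $\ell\to r\rho$ of $\R_{k+1}$, which
contradicts the choice of $k$.
\end{proof}

\subsection{Proof of Section~\ref{sec:discussion}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\pi(t)$ be obtained from $t$ by erasing every $h$ and replacing every $c$
by $g(a)$. We have $t\sim\pi(t)$, and $\pi$ identifies the two sides of each
equation of $\En$. Hence $s\sim t$ if and only if $\pi(s)=\pi(t)$. A syntactic
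most general unifier of $\pi(s)$ and $\pi(t)$ is thus a most general
$\En$-unifier of $s$ and $t$, and we run the procedure with these unifiers.

Let $s>t$ when $\pi(s)$ exceeds $\pi(t)$ in the lexicographic path order with
precedence $a<g<n_0<n_1<\cdots$, where $n_0,n_1,\ldots$ are the names. Since
$\pi$ commutes with contexts and substitutions and erases no hole, this is an
$\En$-strong reduction order. It is compatible with $\Rn$, and $a$ is a least
ground term. The theory $E$ is not trivial: it has a model on $\{0,1\}$ in
which $h$ is the identity and $a,c,g$ are constantly $0$.

The initial set $\{g(y)\to a\}$ is already normalised. Up to renaming, the
first round collects only rules of $\Enpm$, the rule $a\to a$, and both
orientations of
\[
g(y)\to a,\quad g(a)\to a,\quad g(a)\to h(a),\quad h(c)\to a .
\]
The rules of $\Enpm$ and $a\to a$ are deleted by \textsc{Eq}. In the reverses
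of the four displayed rules, \textsc{NormR} turns the right-hand side into
$a$, after which \textsc{Eq} applies. The last three displayed rules are
deleted by \textsc{Sub}, using $g(y)\to a$ and $y\mapsto a$. The context is
$h(\_)$ for $h(c)\to a$ and is empty for the other two.

The round therefore leaves the set unchanged, and the output consists of
$g(y)\to a$ and the identity rules. It satisfies the condition on variables.
Now $c=_E a$ and $\{a\}$ is in normal form. The only output rule with
left-hand side $c$ is $c\to c$, and $c\not\sim a$. So \ref{M3} fails.
\end{proof}

\end{document}
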